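\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\Cl}{cl}

\begin{document}

\title{A short proof of the limits on state preparation for an open qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abraamian, Lokutsievskiy and Pechen described the closure of the set of states reachable from the ground state of a radiatively damped qubit with one unbounded coherent control. Its boundary is a surface of revolution, analytic except at two conical points, and is generated by a trajectory of an explicit feedback. We give a short proof, valid whenever the decay rate is positive and less than twice the transition frequency. It rests on a sum-of-squares identity, the contractivity of the Bloch equations, and the analytic unstable manifold theorem. One clause of the original theorem is false, and we correct it: the generating trajectory does not stay in the lower half of the Bloch ball. All other assertions of that theorem are proved as stated.
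\end{abstract}

\maketitle

Dissipation restricts the states in which a quantum system can be prepared, even when the driving field may be arbitrarily strong. For Markovian dynamics these restrictions have been studied by Lie-algebraic methods~\cite{Altafini} and, when all unitary operations are fast, through reduced control systems~\cite{Malvetti}.

For a damped qubit with a single coherent control, Lokutsievskiy and Pechen~\cite{LP} showed that the closed reachable set is a solid of revolution, that incoherent control does not enlarge it, and that it misses a part of the Bloch ball whose thickness they estimated. Time-optimal transfers were analyzed in~\cite{LPZ}. The exact boundary was found by Abraamian, Lokutsievskiy and Pechen~\cite[Theorem~3]{ALP}. Their proof, the only one we know, passes to a relaxed planar system and determines its region of local controllability. In the spirit of~\cite{Davydov}, it then shows that the unknown boundary is Lipschitz and obeys an implicit differential equation. Finally, it studies a nonsmooth saddle and follows the separatrices by a topological argument on cones of velocities.

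In this article we construct the boundary directly in the Bloch ball and then verify it. The model is the master equation
\begin{equation}\label{eq:master}
\dot\rho=-\tfrac{\mathrm i}{2}[\omega\sigma_z+\kappa u\sigma_x,\rho]
+\gamma(n+1)\mathcal D[\sigma^-]\rho+\gamma n\mathcal D[\sigma^+]\rho,
\end{equation}
where $\mathcal D[\sigma]\rho=\sigma\rho\sigma^\dagger-\frac12\{\sigma^\dagger\sigma,\rho\}$ and $\omega,\kappa,\gamma>0$. The coherent control $u(t)\in\mathbb R$ and the incoherent control $n(t)\ge0$ are locally integrable. We assume throughout that
\[
0<\alpha=\gamma/\omega<2,
\]
which includes the range $\alpha<1$ of~\cite{ALP}. The argument has three parts.

\begin{enumerate}
\item We construct the generating curve as the unstable manifold of an analytic vector field. Sign considerations carry it to the axis of revolution and show that it crosses the equatorial plane on the way.

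\item We show that the curve can be approached. Two solutions with the same control converge to each other, so it suffices to replay the control of the curve. This replaces the study of local controllability.

\item We show that the body bounded by the rotated curve cannot be left. On its boundary, the outward component of the drift is minus a sum of two squares. This replaces the planar reduction and the analysis of velocity cones.
\end{enumerate}

No result of~\cite{LP,LPZ,ALP} is assumed, but several ideas come from these papers. The feedback~\eqref{eq:ub}, the surface~\eqref{eq:S}, the construction of a separatrix by a blow-up, and the plan of trapping the system inside a reachable boundary are due to~\cite{ALP}. The use of pulses, and the removal of $n$ by averaging over opposite points of a circle, are due to~\cite{LP}. The contraction argument is standard for convergent systems~\cite{Pavlov}. The verification by outward normals follows Bony and Brezis~\cite{Bony,Brezis}; in the language of Isaacs~\cite{Isaacs}, the boundary is a semipermeable surface.

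Write $\rho=\frac12(\mathbb I+x\sigma_x+y\sigma_y+z\sigma_z)$, so that $\rr=(x,y,z)$ ranges over the unit ball $\BB$. Put $a=\alpha/2$. Equation~\eqref{eq:master} becomes
\begin{equation}\label{eq:bloch}
\dot\rr=\omega f_0(\rr)+\kappa u f_1(\rr)+2\gamma n f_2(\rr),
\end{equation}
where
\begin{gather*}
f_0=\bigl(-y-ax,\ x-ay,\ -\alpha(1+z)\bigr),\\
f_1=(0,-z,y),\qquad f_2=-(x/2,\ y/2,\ z).
\end{gather*}
The ground state is $N=(0,0,-1)$. Let $\RR_b$ be the set of states reachable from $N$ with both controls, and let $\RR_c$ be the set reachable with $n\equiv0$. We use cylindrical coordinates $y=R\cos\theta$, $z=R\sin\theta$ with $R\ge0$.

\textit{The reachable set and its boundary}---The following is Theorem~3 of~\cite{ALP}, together with the properties listed after it there, and without the clause on the lower half of the ball.

\begin{theorem}\label{thm:main}
Let $0<\alpha<2$. The sets $\RR_b$ and $\RR_c$ have the same closure $\RR$, and $\partial\RR$ is swept out by an analytic curve $\Gamma\subset\BB$ rotating about the $x$-axis. This curve passes through $N$ and ends at two points $(\pm x_*,0,0)$ with $0<x_*<1$. The surface $\partial\RR$ has conical singularities at these two points and is analytic elsewhere.

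The set $\Gamma\setminus\{N\}$ consists of two branches $\Gamma^\pm$, exchanged by $(x,y,z)\mapsto(-x,-y,z)$. Each branch tends to $N$ as $t\to-\infty$ and is a trajectory of~\eqref{eq:bloch} with $n=0$ and
\begin{equation}\label{eq:ub}
\boxed{u=u_b=\frac\omega\kappa\,\frac{(1+z)(2xz+2\alpha y+\alpha yz)}{y^2+z^2+z^3},}
\end{equation}
extended to the endpoint by continuity. On $\Gamma$,
\begin{equation}\label{eq:S}
S:=z(x^2+y^2)+(1+z)(2y^2+2z^2+\alpha xy)=0.
\end{equation}
Near $N$, with $\beta=\frac16(\alpha+\sqrt{12+\alpha^2})$, the curve is given by
\begin{equation}\label{eq:series}
\begin{aligned}
R&=1-\tfrac12x^2-\tfrac18\beta^2(3\beta^2+2)x^4+O(x^6),\\
\theta&=-\tfrac\pi2-\beta x+O(x^3).
\end{aligned}
\end{equation}
\end{theorem}

In~\cite{ALP} it is also asserted that $\Gamma\subset\{z\le0\}$. We cannot prove this clause, because it fails for every $\alpha$ under consideration and no other choice of curve repairs it.

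\begin{theorem}\label{thm:equator}
Let $0<\alpha<2$. Before its endpoint, each branch $\Gamma^\pm$ meets the plane $z=0$ exactly once, at a point with $y=-\alpha x/2$. Between this point and the endpoint,
\[
0<z<\frac{\alpha^2}{8-\alpha^2}.
\]
Every trajectory of~\eqref{eq:bloch} contained in $\partial\RR$ is contained in $\Gamma$. Hence no curve in $\{z\le0\}$ both generates $\partial\RR$ by rotation and is a trajectory away from $N$.
\end{theorem}

There is a quick check. Near a point of the axis with $x>0$, Eq.~\eqref{eq:S} gives $z\approx-\alpha y/x$, while $R\dot R\approx\omega(xy-\alpha z)$. So a trajectory on $\{S=0\}$ with $z<0$ moves away from the axis and cannot end there. The clause enters~\cite{ALP} in the last paragraph of the proof, where the part of the separatrix preceding the axis is identified with its part in $\{z\le0\}$. The description of $\RR$ is unaffected. The meridian $\partial\RR\cap\{y=0,\ z\le0\}$ is an analytic generating curve in the lower half of the ball, passing through $N$ and ending on the axis, but it is not a trajectory.

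Both theorems are proved in full in the supplementary material below.

\textit{Steering to the boundary}---The proof also gives an open-loop protocol. Let $\rr_b(t)$ be a branch of $\Gamma$, and fix a point $\rr_b(s)$ on it. Start from any state at time $s-T$ and apply $n=0$ and the bounded control $u(t)=u_b(\rr_b(t))$. By~\eqref{eq:contract} below, the state at time $s$ satisfies
\[
|\rr(s)-\rr_b(s)|\le2e^{-\gamma T/2}.
\]
A final short pulse rotates it about the $x$-axis. In this way any point of $\partial\RR$ is approached, with no preparatory stage.

\textit{Conclusions}---For $0<\gamma<2\omega$, the closed reachable set of~\eqref{eq:master} is determined by one unstable manifold, one quadratic identity and contraction. The same identity shows that $\Gamma$ is the only path along which the system can move on the boundary.

\onecolumngrid
\bigskip
\begin{center}
{\large\bf Supplementary material: proofs}
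\end{center}

Rescaling time and $u$, we set $\omega=\kappa=1$. Recall that $0<a=\alpha/2<1$. Denote the right-hand side of~\eqref{eq:bloch} by $F(\rr)$. It is affine in $\rr$, and the symmetric part of its matrix is $-(1+2n)\operatorname{diag}(a,a,2a)$. Therefore, for all $u$ and all $n\ge0$,
\begin{equation}\label{eq:contract}
(\rr-\pp)\cdot\bigl(F(\rr)-F(\pp)\bigr)\le-a|\rr-\pp|^2 .
\end{equation}
Thus the distance between two solutions with the same controls decays at least as fast as $e^{-at}$. The reflection $(x,y,z,u)\mapsto(-x,-y,z,-u)$ preserves~\eqref{eq:bloch}, \eqref{eq:ub} and $S$, so it is enough to construct the branch $\Gamma^+$ on which $x>0$.

Besides elementary facts on ordinary differential equations, we use the following case of the analytic unstable manifold theorem (see, e.g.,~\cite{CS}). \emph{Suppose that a real analytic vector field in $\mathbb R^3$ has an equilibrium with one positive eigenvalue and two eigenvalues with negative real parts. Then a locally invariant, nonsingular analytic curve passes through the equilibrium, tangent to the eigenvector of the positive eigenvalue.}

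\section{Dynamics under the boundary control}

Put
\[
D=y^2+z^2(1+z),\qquad P=1-|\rr|^2,\qquad W=x^2+y^2+2z(1+z)=(1+z)^2-P .
\]
For $n=0$ and any $u$, we have $\dot x=-y-ax$ and
\begin{equation}\label{eq:basic}
\dot P=\alpha W,\qquad S=zW-2y(1+z)\dot x .
\end{equation}
By the \emph{closed-loop system} we mean the analytic system $\dot\rr=f_0+u_bf_1$ on the open set $\{D>0\}$.

\begin{lemma}\label{lm:loop}
The closed-loop system has the following properties.
\begin{enumerate}
\item[(a)] Where $z\ne0$, the function $G=S/z$ satisfies $\dot G=-\alpha(2+1/z)G$.
\item[(b)] Where $z=0$, we have $\dot z=\alpha$.
\item[(c)] Where $S=0$, $x>0$, $z<0$ and $\dot x=0$, we have $\ddot x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q=y(1+z)/z$, so that $G=W-2q\dot x$. Differentiating $q$ and inserting~\eqref{eq:ub}, we get
\[
\dot q=(x-ay)\frac{1+z}{z}+\frac{\alpha q}{z}-\frac{u_bD}{z^2}
=aq-x\frac{1+z}{z}-\alpha\Bigl(2+\frac1z\Bigr)q .
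\]
We also have $\dot W=2(1+z)\dot z-\alpha W$, $\ddot x=-\dot y-a\dot x$ and $2(y\dot y+z\dot z)=-\alpha W-2x\dot x$. Hence
\begin{align*}
\dot G&=2\,\frac{1+z}{z}(y\dot y+z\dot z)-\alpha W-2\dot x(\dot q-aq)\\
&=-\alpha\Bigl(2+\frac1z\Bigr)W-2\dot x\Bigl(\dot q-aq+x\frac{1+z}z\Bigr)
=-\alpha\Bigl(2+\frac1z\Bigr)G .
\end{align*}

(b) Here $u_b=2\alpha/y$, so $\dot z=-\alpha+u_by=\alpha$.

(c) Here $y=-ax$, and $W=0$ by~\eqref{eq:basic}. Thus $2z(1+z)=-(1+a^2)x^2$, and in particular $-1<z<0$. These relations give
\[
D=\tfrac12x^2\bigl(2a^2-(1+a^2)z\bigr),\qquad zu_bD=(1+a^2)x^3\bigl(a^2(2+z)-z\bigr).
\]
Since $a<1$, we obtain
\[
\ddot x=-\dot y=zu_b-(1+a^2)x=(1+a^2)\,x\,\frac{2a^2(1+z)-(1-a^2)z}{2a^2-(1+a^2)z}>0.\qedhere
\]
\end{proof}

\section{Construction of the generating curve}

\begin{lemma}\label{lm:local}
There are functions $m$ and $c$, analytic near $0$, such that the curve
\begin{equation}\label{eq:germ}
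y=-x\,m(x^2),\qquad z=-1+x^2c(x^2)
\end{equation}
is, for small $x>0$, a closed-loop trajectory that tends to $N$ as $t\to-\infty$. Near $N$ this trajectory satisfies $\dot x>0$, $S=0$, $P>0$ and~\eqref{eq:series}.
\end{lemma}

\begin{proof}
Use the coordinates $\xi=x^2$, $m=-y/x$, $c=(1+z)/x^2$. Then $z=c\xi-1$, $D=\xi(m^2+cz^2)$ and $u_b=-cxU$, where
\[
U=\frac{\alpha m(2+z)-2z}{m^2+cz^2}.
\]
The closed-loop system becomes
\[
\dot\xi=(2m-\alpha)\xi,\qquad \dot m=-1-m^2-czU,\qquad \dot c=mc(U-2).
\]
It is analytic near $\xi=0$ when $c>0$, and $U=(2+\alpha m)/(m^2+c)$ at $\xi=0$.

The number $\beta$ is the positive root of $3m^2-\alpha m-1$. This polynomial equals $a^2-1<0$ at $m=a$, so $\beta>a$. At the point $(\xi,m,c)=(0,\beta,c_0)$ with $c_0=(1+\beta^2)/2$, we have $U=2$, and this point is an equilibrium. Its Jacobian is block triangular. One eigenvalue is $2\beta-\alpha>0$, and the remaining block is
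\[
\begin{pmatrix}c_0U_m-2\beta&2+c_0U_c\\ \beta c_0U_m&\beta c_0U_c\end{pmatrix},
\qquad U_m=\frac{\alpha-4\beta}{\beta^2+c_0}<0,\quad U_c=\frac{-2}{\beta^2+c_0}<0 .
\]
The block has negative trace and determinant $-2\beta c_0(U_m+\beta U_c)>0$, so its eigenvalues have negative real parts. The unstable manifold is therefore an analytic curve transversal to $\{\xi=0\}$, that is, a graph $m=m(\xi)$, $c=c(\xi)$. This gives~\eqref{eq:germ}. On this curve $\dot x=(m-a)x$ is positive for small $x>0$, and $x\to0$ as $t\to-\infty$.

Near $N$ we have $2+1/z>0$, so $|G|$ is nonincreasing in $t$ by Lemma~\ref{lm:loop}(a). Since $G\to G(N)=0$ as $t\to-\infty$, it follows that $G=0$, and hence $S=0$.

Finally, $P=(2c-1-m^2)\xi-c^2\xi^2=P_2\xi^2+O(\xi^3)$ for some constant $P_2$. Comparing the coefficients of $\xi^2$ in $\dot P=\alpha(c^2\xi^2-P)$ and using $\alpha\beta=3\beta^2-1$, we find
\[
P_2=\frac{\alpha c_0^2}{4\beta-\alpha}=\frac{(3\beta^2-1)(1+\beta^2)}4>0 .
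\]
Now $R=\sqrt{1-x^2-P}$ and $\theta=-\frac\pi2-\arctan(y/z)$ give~\eqref{eq:series}.
\end{proof}

Let $\rr_b(t)$, $-\infty<t<t_*$, be the maximal continuation of this trajectory in $\{D>0\}$. By analyticity, $S=0$ along all of it. By~\eqref{eq:basic}, $\dot P+\alpha P=(1+z)^2\alpha\ge0$, so $P$ stays positive and $|\rr_b|<1$.

\begin{lemma}\label{lm:global}
Along $\rr_b$ we have $x>0>y$ and $\dot R<0$. The coordinate $z$ vanishes at exactly one time $t_1<t_*$ and is positive afterwards. The time $t_*$ is finite, and $\rr_b$ extends analytically through $t_*$, with
\[
\rr_b(t_*)=(x_*,0,0),\qquad 0<x_*<1,\qquad \dot\rr_b(t_*)=(-ax_*,\,x_*,\,-\alpha).
\]
The functions $u_b(\rr_b(t))$ and $R(t)$ also extend analytically, and $\dot R(t_*)=-\sqrt{x_*^2+\alpha^2}$.
\end{lemma}

\begin{proof}
\textbf{1.} \emph{Below the equator.} Let $(-\infty,t_1)$ be the maximal interval on which $z<0$. On it $\dot x>0$, because at a first zero of $\dot x$ we would have $x>0$ and $\ddot x\le0$, contrary to Lemma~\ref{lm:loop}(c). Hence $x>0$ and $y<-ax$. Then~\eqref{eq:basic} gives $W>0$, so $|\rr|$ decreases. As $x$ increases, $\dot R<0$.

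Suppose that $t_1=t_*$. Then the trajectory eventually stays in the set $\BB\cap\{z\le0,\ x\ge x_0,\ y\le-ax\}$ for some $x_0>0$. This is a compact subset of $\{D>0\}$, so $t_*=\infty$ and the limit set of the trajectory as $t\to\infty$ is nonempty and invariant. On the limit set $S=0$, and $x$ is constant by monotonicity, so $\dot x=\ddot x=0$. Lemma~\ref{lm:loop}(c) now forces $z\equiv0$ there, which contradicts Lemma~\ref{lm:loop}(b). Thus $t_1<t_*$ and $z(t_1)=0$. At this time $S=y(2y+\alpha x)=0$ and $y<0$, so $y=-ax$ and $R/x=a$.

\textbf{2.} \emph{Above the equator.} By Lemma~\ref{lm:loop}(b), $z>0$ on $(t_1,t_*)$. Then~\eqref{eq:S} forces $xy<0$, so $x>0>y$ by continuity. Since $W>0$, Eq.~\eqref{eq:basic} gives $\dot x<0$. For $t_1\le t<t_*$ we have
\[
R\dot R=xy-ay^2-\alpha z(1+z)<0,\qquad
\frac{d}{dt}\frac Rx=\frac{y|\rr|^2-axz(2+z)}{Rx^2}\le-\frac{|y|+\alpha z}{R}\le-a ,
\]
where we used $x\le|\rr|\le1$. Therefore $t_*\le t_1+1$. Since $-ax\le\dot x\le0$, the coordinate $x$ has a limit $x_*\in(0,1)$ as $t\to t_*$. The decreasing function $R$ tends to $0$, because $D\ge R^2$ here and the trajectory must leave every compact subset of $\{D>0\}$.

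\textbf{3.} \emph{At the axis.} The polynomial $S$ vanishes on the $x$-axis, where $S_y=\alpha x$ and $S_z=x^2$. By the implicit function theorem, near $(x_*,0,0)$ the surface $\{S=0\}$ is a graph $z=y\,h(x,y)$, with $h$ analytic and $h(x,0)=-\alpha/x$. On this graph
\[
u_b=\frac{1+z}{1+h^2(1+z)}\Bigl(2\,\frac{xh+\alpha}{y}+\alpha h\Bigr)
\]
is analytic, since $xh+\alpha$ vanishes at $y=0$. Thus $(x,y)$ solves a system that is analytic near $(x_*,0)$, and the solution extends through $t_*$. As $f_1$ vanishes on the axis, $\dot\rr_b(t_*)=f_0(x_*,0,0)$. The claims on $R$ follow from $R=-y\sqrt{1+h^2}$.
\end{proof}

Let $\Gamma^+=\rr_b((-\infty,t_*])$, let $\Gamma^-$ be its reflection, and put $\Gamma=\Gamma^-\cup\{N\}\cup\Gamma^+$. This is a nonsingular analytic curve. Indeed, near $N$ it is~\eqref{eq:germ} with both signs of $x$, and elsewhere Lemma~\ref{lm:global} applies.

Along $\Gamma^+$ the radius $R$ decreases from $1$ to $0$, so $x=X(R)$ there. The function $X$ is positive and analytic on $[0,1)$, tends to $X(1)=0$, and satisfies
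\begin{equation}\label{eq:cone}
X(0)=x_*,\qquad X'(0)=\frac{ax_*}{\sqrt{x_*^2+\alpha^2}}>0 .
\end{equation}
Define the compact body
\[
K=\{\rr:\ R\le1,\ |x|\le X(R)\}\subset\BB .
\]
Its boundary is the rotation of $\Gamma$, and $\Gamma$ meets each circle of rotation in $\partial K$ exactly once. For $0<R<1$ the boundary is the pair of analytic graphs $x=\pm X(R)$. Near $R=1$ it is the analytic graph $R=R(x)$ given by~\eqref{eq:germ}. By~\eqref{eq:cone}, it has conical vertices at $(\pm x_*,0,0)$, and these point into $K$.

\section{Identification of the reachable set}

It remains to prove that $K=\RR$. The next lemma contains the identity on which the upper bound rests.

\begin{lemma}\label{lm:squares}
Let $\pp=(x,\tilde y,\tilde z)\in\partial K$ be different from the vertices, and let $\rr=(x,y,z)$ be the point of $\Gamma$ on the same circle of rotation. Then
\[
\psi(\pp)=-\bigl(xz+\alpha y(1+z),\ z\tilde y,\ z\tilde z\bigr)
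\]
is a nonzero outward normal to $K$ at $\pp$, and
\begin{equation}\label{eq:squares}
\boxed{\psi(\pp)\cdot f_0(\pp)=-a\bigl[(1+z)(\tilde y-y)^2+(\tilde z-z)^2\bigr].}
\end{equation}
Moreover, $\psi(\pp)\cdot f_1(\pp)=0$ and $\psi(\pp)\cdot f_2(\pp)\le0$.
\end{lemma}

\begin{proof}
The equality $\psi\cdot f_1=0$ is immediate. Expanding the product with $f_0$ gives
\begin{equation}\label{eq:expand}
\psi(\pp)\cdot f_0(\pp)=\alpha(1+z)y\tilde y+\alpha z\tilde z
+\bigl[az(\tilde y^2+2\tilde z^2)+ax\bigl(xz+\alpha y(1+z)\bigr)\bigr].
\end{equation}
Add $a(1+z)(\tilde y-y)^2+a(\tilde z-z)^2$ and use $\tilde y^2+\tilde z^2=R^2$. The result is
\[
a\bigl[(1+2z)R^2+(1+z)y^2+z^2+x^2z+\alpha xy(1+z)\bigr]=aS(\rr)=0,
\]
which proves~\eqref{eq:squares}.

The square bracket in~\eqref{eq:expand} equals $\alpha\,\psi(\pp)\cdot f_2(\pp)$. It is also the average of~\eqref{eq:expand} over the two points $(x,\pm\tilde y,\pm\tilde z)$, taken with equal signs. By~\eqref{eq:squares}, it is nonpositive.

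If $\rr=N$, then $\psi(\pp)=\pp$. This is an outward normal because $K\subset\BB$ and $|\pp|=1$. Otherwise we may assume by symmetry that $\rr\in\Gamma^+$. By~\eqref{eq:squares} with $\pp=\rr$, the vector $\psi(\rr)$ is orthogonal to both $f_1(\rr)$ and $\dot\rr_b=f_0+u_bf_1$. These two vectors span the tangent plane of $\partial K$, since $\dot R\ne0$. The first component $\psi_1$ is positive. For $z\le0$ this follows from $x>0>y$. For $z>0$ it follows from $x\psi_1=zy^2+2(1+z)R^2$, which is a rearrangement of $S=0$. Thus $\psi(\rr)$ is an outward normal at $\rr$, and its rotation $\psi(\pp)$ is an outward normal at $\pp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All the stated properties of $\Gamma$ and of its rotation $\partial K$ have been established. Since $\RR_c\subset\RR_b$ and $K$ is closed, it suffices to show that $K\subset\Cl\RR_c$ and $\RR_b\subset K$.

\textbf{1.} \emph{Every point of $K$ can be approached.} By continuous dependence on initial data, a solution with $n=0$ that starts in $\Cl\RR_c$ stays there. The pulse $u=\varphi/\varepsilon$ of duration $\varepsilon\to0$ acts in the limit as the rotation by $\varphi$ about the $x$-axis. So $\Cl\RR_c$ is invariant under these rotations.

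Fix $s\le t_*$. Start from $N$ at time $s-T$ and apply $u(t)=u_b(\rr_b(t))$. By~\eqref{eq:contract}, the state at time $s$ is within $2e^{-aT}$ of $\rr_b(s)$. Letting $T\to\infty$ gives $\Gamma^+\subset\Cl\RR_c$. Reflection and rotation then give $\partial K\subset\Cl\RR_c$.

Now take any $\rr\in K\setminus\{N\}$ and follow the flow with $u=n=0$ backward in time. By~\eqref{eq:contract}, the distance to the equilibrium $N$ tends to infinity, so this trajectory meets $\partial K$. Hence $\rr$ is reachable from $\partial K$, and $\rr\in\Cl\RR_c$.

\textbf{2.} \emph{No trajectory leaves $K$.} Let $\rr(t)$ solve~\eqref{eq:bloch} with $\rr(0)=N$. The function $d(t)=\operatorname{dist}(\rr(t),K)$ is absolutely continuous. Take a time $t$ at which $d(t)>0$, $\dot d(t)$ exists and~\eqref{eq:bloch} holds. Let $\pp\in K$ be a nearest point to $\rr(t)$.

The point $\pp$ is not a vertex. Indeed, by~\eqref{eq:cone}, the complement of $K$ near a vertex lies in a circular cone of half-angle less than $\pi/2$, and such a cone contains no open ball whose boundary passes through its apex. Therefore $\rr(t)-\pp$ is a positive multiple of $\psi(\pp)$. The function $\tau\mapsto|\rr(\tau)-\pp|^2-d(\tau)^2$ has a minimum at $\tau=t$. So, by~\eqref{eq:contract} and Lemma~\ref{lm:squares},
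\[
d\,\dot d=(\rr-\pp)\cdot F(\rr)\le(\rr-\pp)\cdot F(\pp)\le0 .
\]
Thus $\dot d\le0$ almost everywhere on $\{d>0\}$. Since $d(0)=0$, we conclude that $d\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equator}]
The crossing of the plane $z=0$ was found in Lemma~\ref{lm:global} and its proof. Where $z>0$, Eq.~\eqref{eq:S} and the inequality $-2y^2-\alpha xy\le\alpha^2x^2/8$ give $z/(1+z)<\alpha^2/8$. This is the stated bound.

Let $\pp(t)$ be a trajectory in $\partial K$. At almost every time when $\pp(t)$ is not a vertex, its velocity is tangent to $\partial K$, so $\psi\cdot f_0+2\alpha n\,\psi\cdot f_2=0$. Both terms are nonpositive, hence both vanish. By~\eqref{eq:squares}, $\pp(t)$ is then the point of $\Gamma$ on its circle. (For the circle through $N$, note that $\tilde z=-1$ already forces $\pp=N$.) Since $\Gamma$ is closed and contains the vertices, the whole trajectory lies in $\Gamma$.

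A curve that generates $\partial K$ meets every circle of rotation in $\partial K$. If it is a trajectory away from $N$, it must therefore be all of $\Gamma$, and so it contains points with $z>0$.
\end{proof}

\end{document}
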